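# WHEN DOES SHRINKING A SMOOTHING SPLINE TOWARD A FALSE PARAMETRIC MODEL HELP?

Claude

*Autonomous unpublished manuscript*

The constrained smoothing spline of Rodriguez Póo (1999, *Econometric Theory* 15, 114–138) shrinks a spline toward a parametric fit. We ask whether a false model can lower the risk of an optimally tuned spline. We assume a regular design and i.i.d. errors with four moments. The regression curve $m$ and the limit $g$ of the fit lie in the Sobolev space of order $\nu$, and $m^{(\nu)}\neq0$. Let $D=\int m^{(\nu)}(g^{(\nu)}-m^{(\nu)})$. In large samples the best amount of shrinkage is exactly zero if $D<0$ and positive if $D>0$. We find the limiting relative efficiency, which differs from one only if $m$ satisfies the natural boundary conditions. Apart from one degenerate case, the cross validation rule proposed for the estimator follows the same sign, but with probability tending to one it does not shrink toward a true model. For smooth linear models with an intercept, we also find the exact order of the largest gain, over a Sobolev ball, relative to the better of the spline and the parametric fit. With cubic splines it is at most 2 for a straight line and of order $n^{1/6}$ for a parabola.

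## 1. INTRODUCTION

This paper is concerned with the value of a parametric model as prior information in nonparametric regression. Models suggested by economic theory are rarely exact, but they are often thought to be roughly right. A simple way to use such a model is to pull a nonparametric estimate toward the parametric fit. Doing so reduces variance and adds bias, and the analogy with Stein estimation suggests that a little shrinkage should always pay.

Convex combinations of parametric and nonparametric estimators were studied by Olkin and Spiegelman (1987), Burman and Chaudhuri (1992), and Fan and Ullah (1999). Rodriguez Póo (1999) derived such a combination by adding a second penalty to the smoothing spline criterion. In this literature a suitable weight gives the parametric rate when the model is true and the nonparametric rate when it is false. Thus a false model does no harm to the rate. To our knowledge, it has not been asked whether a false model does any good once the smoothing parameter is itself well chosen.

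Two related lines of work give positive answers for other procedures. Guided estimators smooth a correction to the parametric fit, and they gain when the correction is smoother than the curve (Glad, 1998; Fan, Wu, and Feng, 2009; for tuned kernel ridge regression, see the preprint arXiv:2612.50286). Jain, Montanari, and Sasoglu (2024) show that surrogate data can help even when they are unrelated to the real data, and they attribute this to the Stein effect.

We show that the constrained spline behaves differently. For a fixed curve and a false model, the reduction in variance is negligible at the optimal smoothing parameter. What matters is whether shrinkage offsets the smoothing bias, and for this the model must exaggerate the features of the curve. Closeness of the model to the curve does not decide the matter. When the curve may vary with the sample size, the same mechanism lets the estimator beat both of its components by a power of $n$.

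Several ingredients are borrowed. The role of the natural boundary conditions in the bias of a spline is due to Rice and Rosenblatt (1983) and Utreras (1988). Brown, Low, and Zhao (1997) showed that a fixed Sobolev function can be estimated faster than the minimax rate. Offsetting smoothing bias by exaggerating the data is the idea of data sharpening (Choi, Hall, and Rousson, 2000). Our treatment of cross validation follows the plan of Li (1986).

Section 2 describes the model. Section 3 determines when shrinkage helps and by how much, and Section 4 examines generalized cross validation. Section 5 applies the results to linear models, including simultaneous estimation of the two components. Section 6 concludes. The proofs are in the Appendixes.

## 2. STATISTICAL MODEL AND ESTIMATOR

We observe

$$y_i=m(x_i)+\epsilon_i\qquad(i=1,\dots,n),\tag{1}$$

where the $x_i$ are distinct nonrandom points of $[0,1]$ that may depend on $n$. Their empirical distribution function is $F_n$, and its limit is $F$. Fix an integer $\nu\ge1$, let $W=W_2^{\nu}[0,1]$, and write

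$$\langle u,v\rangle_n=\frac1n\sum_{i=1}^n u(x_i)v(x_i),\qquad \langle u,v\rangle=\int uv\,dF,\qquad J(u,v)=\int_0^1u^{(\nu)}v^{(\nu)}.$$

The first two inner products have norms $\|\cdot\|_n$ and $\|\cdot\|$, and $J(u)=J(u,u)$. We use $\langle\cdot,\cdot\rangle_n$ for vectors as well. The squared norm of $W$ is $\|u\|^2+J(u)$.

Given a parametric fit $\hat g$, the constrained smoothing spline minimizes

$$\|y-u\|_n^2+\lambda_1J(u)+\lambda_2\|u-\hat g\|_n^2\tag{2}$$

over $u\in W$. Put $w=\lambda_2/(1+\lambda_2)$ and $\lambda=\lambda_1/(1+\lambda_2)$. Completing the square gives

$$\hat m_{w,\lambda}=H_\lambda\{(1-w)y+w\hat g\},\tag{3}$$

where the ordinary smoothing spline $H_\lambda z$ minimizes $\|z-u\|_n^2+\lambda J(u)$. It satisfies

$$\langle z-H_\lambda z,v\rangle_n=\lambda J(H_\lambda z,v)\qquad\text{for all }v\in W.\tag{4}$$

We allow $w\in[0,1]$ and $\lambda\in[0,\infty]$. Here $H_0$ is natural spline interpolation and $H_\infty$ is least squares on polynomials of degree less than $\nu$. Our assumptions are as follows.

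A.1. The $\epsilon_i$ are i.i.d. with mean zero, variance $\sigma^2>0$, and finite fourth moment.

A.2. $F$ has a continuous positive density $f$ on $[0,1]$, and $\sup|F_n-F|=O(n^{-1/(2\nu+1)})$.

A.3. $m\in W$ is fixed and $J(m)>0$.

A.4. There are nonrandom functions $g_n\to g$ in $W$ such that $E\|\hat g-g_n\|_n^2=O(1/n)$. If $g=m$, then $g_n=m$.

We call the model true if $g=m$ and false otherwise. Assumption A.2 holds for quantile designs and for almost every i.i.d. design drawn from $F$.

Assumption A.4 covers nonlinear least squares under the usual conditions. Suppose that $\Theta$ is compact and convex and that $\theta\mapsto g(\cdot;\theta)$ is twice continuously differentiable into $W$. Suppose also that $\|m-g(\cdot;\theta)\|^2$ has a unique minimizer, which is interior and has a positive definite Hessian. For large $n$, the function $\|m-g(\cdot;\theta)\|_n^2$ then exceeds its minimum by at least $c|\theta-\theta_n|^2$, where $\theta_n$ converges to that minimizer. Hence $c|\hat\theta-\theta_n|\le2\sup_\theta|\langle\epsilon,\nabla_\theta g\rangle_n|$. The gradients are bounded and have uniformly bounded variation. Summation by parts and Doob's inequality therefore bound the mean square of the right side by $C/n$.

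We compare the best ordinary spline with the best constrained spline. Define

$$R_n(w,\lambda)=E\|\hat m_{w,\lambda}-m\|_n^2,\qquad S_n=\min_\lambda R_n(0,\lambda),\qquad R_n^*=\min_{w,\lambda}R_n(w,\lambda).\tag{5}$$

The comparison depends on two numbers. The first is

$$D=J(m,g-m)=\tfrac12\{J(g)-J(m)-J(g-m)\}.\tag{6}$$

To define the second, let $\mathcal N$ be the set of $u\in W_2^{2\nu}[0,1]$ that satisfy the natural boundary conditions

$$u^{(j)}(0)=u^{(j)}(1)=0\qquad(j=\nu,\dots,2\nu-1).\tag{7}$$

For $u\in\mathcal N$, put $Ku=(-1)^\nu u^{(2\nu)}/f$. By integration by parts, $J(u,\cdot)$ is bounded in $\|\cdot\|$ exactly when $u\in\mathcal N$, and then $J(u,v)=\langle Ku,v\rangle$. We set $\|Ku\|=\infty$ for $u\notin\mathcal N$, so that always $\|Ku\|=\sup_vJ(u,v)/\|v\|$. For a false model, let

$$\rho=\frac{\max(D,0)}{\|Km\|\,\|g-m\|}\in[0,1].\tag{8}$$

Finally, the *boundary order* of $u\in W_2^{2\nu}\setminus\mathcal N$ is the smallest $j$ for which (7) fails.

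## 3. ASYMPTOTIC PROPERTIES OF THE OPTIMAL SHRINKAGE

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio is eventually bounded away from zero and infinity. Let $r_n=n^{-2\nu/(2\nu+1)}$. A sequence $\lambda=\lambda_n$ is called *regular* if $\lambda\to0$ and $\lambda/r_n\to\infty$.

THEOREM 3.1 (Expansion of the risk). *Under* A.1–A.4, *for every regular sequence,*

$$R_n(w,\lambda)=R_n(0,\lambda)-2w\lambda\{D+o(1)\}+w^2\{\|g-m\|^2+o(1)\},\tag{9}$$

*where the $o(1)$ terms do not depend on $w$.*

No term for variance reduction appears in (9). Shrinkage lowers the variance $V$ of the spline by about $2wV$, but $V=o(\lambda)$ along a regular sequence. The variance would matter at the minimax choice $\lambda\asymp r_n$. For a fixed curve, however, that choice undersmooths, and the optimal sequence is regular (Lemma 4). This leads to the following rule.

THEOREM 3.2 (When to shrink). *Assume* A.1–A.4. *For all sufficiently large $n$:*

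(i) *if $D<0$, every minimizer of $R_n$ has $\lambda_2=0$, so $R_n^*=S_n$;*

(ii) *if $D>0$, then $R_n^*<S_n$, so every minimizer has $\lambda_2>0$.*

By (6), case (i) applies whenever $J(g)\le J(m)$ and $g^{(\nu)}\ne m^{(\nu)}$. Such a model is eventually useless, however close it is to the curve. Our next result gives the size of the gain.

THEOREM 3.3 (Relative efficiency). *Assume* A.1–A.4 *and $g\ne m$. Then*

$$\frac{R_n^*}{S_n}\to(1-\rho^2)^{1/(4\nu+1)}.\tag{10}$$

*In particular, the limit is less than one if and only if $m\in\mathcal N$ and $D>0$. If $D>0$ and $m\in W_2^{2\nu}\setminus\mathcal N$ has boundary order $s$, then*

$$S_n-R_n^*\asymp n^{-2\nu/(s+1)}.\tag{11}$$

Because $s+1\le2\nu$, the gain in (11) is at most of order $1/n$, the cost of estimating one parameter.

At the other extreme, $\rho=1$ exactly when $g=m+cKm$ for some $c>0$. A false model then gives an unbounded gain. An example, with $\nu=1$ and uniform $F$, is $m(x)=\cos\pi x$ and $g(x;\theta)=\theta+2\cos\pi x$.

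## 4. THE CHOICE OF THE PENALTY PARAMETERS BY CROSS VALIDATION

Rodriguez Póo (1999, equation (25)) selects both penalty parameters by minimizing

$$GCV_n(w,\lambda)=\frac{\|y-\hat m_{w,\lambda}\|_n^2}{(1-n^{-1}\operatorname{tr}H_\lambda)^2}.\tag{12}$$

The optimality result in that paper concerns the minimizer of the expected criterion. We study the random minimizer, beginning with a fact that holds for every data set.

THEOREM 4.1. *Let $n>\nu$ and $\lambda>0$. If $\hat g$ is a polynomial of degree less than $\nu$, then $GCV_n(w,\lambda)\ge GCV_n(0,\lambda)$, with equality only if $\hat m_{w,\lambda}=\hat m_{0,\lambda}$.*

With cubic splines and a straight-line target, (12) therefore returns the ordinary spline. As printed, it cannot produce the shrinkage reported in Tables 5–8 of that paper.

For general targets, let $(\hat w,\hat\lambda)$ be a measurable minimizer of (12) over $[0,1]\times[1/n,\infty]$. Write $\hat L_n=\|\hat m_{\hat w,\hat\lambda}-m\|_n^2$.

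THEOREM 4.2. *Assume* A.1–A.4.

(i) *Suppose that $g\ne m$ and $\rho<1$. Then $\hat L_n/S_n\to_p(1-\rho^2)^{1/(4\nu+1)}$. Moreover, $\Pr(\hat w=0)$ tends to one if $D<0$ and to zero if $D>0$.*

(ii) *Suppose that $g=m$. Then $\Pr(\hat w=0)\to1$ and $\hat L_n/S_n\to_p1$, although $R_n^*/S_n\to0$.*

Thus, when $\rho<1$, the criterion collects the whole first-order gain from a false model, yet it discards a true one. The reason is that the denominator of (12) gives no credit for the degrees of freedom that shrinkage saves.

## 5. APPLICATION TO LINEAR MODELS

In this section the model is a fixed $p$-dimensional linear space $\mathcal G\subset W$ that contains the constants. The fit is $\hat g=Py$, where $P$ is least squares on $\mathcal G$. Under A.1 and A.2, Assumption A.4 holds with $g_n=Pm$ and $g=P_Fm$, the $L_2(F)$ projection of $m$ on $\mathcal G$.

As an example, take cubic splines ($\nu=2$), uniform $F$, and the quadratic model. Let $\omega(x)=30x^2(1-x)^2$. Because $\omega''\in\mathcal G$, integration by parts gives $g''=\int\omega m''$. Therefore

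$$D=\int m''\int\omega m''-\int(m'')^2.$$

For $m(x)=\sin\pi x$ we find $D=240(12-\pi^2)/\pi^2-\pi^4/2\approx3.10$. For $m(x)=e^x$ we find $D=30(14e-38)(e-1)-(e^2-1)/2\approx-0.31$. In large samples one should shrink toward the parabola in the first case and not in the second. Yet the squared distance to the model is about ten times smaller in the second case.

THEOREM 5.1 (Models that can help). *Assume* A.2. *Some $m\in W$ has $D>0$ if and only if $\mathcal G$ is not spanned by eigenfunctions of $K$ on $\mathcal N$. In that case some $m$ has $\rho>0$. No $m\notin\mathcal G$ with $J(m)>0$ has $\rho=1$.*

We now allow the curve to depend on $n$, so that it may approach the model. Let $Q_n=E\|Py-m\|_n^2$ be the risk of the parametric fit. The largest gain over the better of the two components is

$$G_n=\sup\left\{\frac{\min(S_n,Q_n)}{R_n^*}:\ \|m\|^2+J(m)\le1\right\}.\tag{13}$$

THEOREM 5.2 (Largest gain). *Assume* A.1 *and* A.2.

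(i) *If $\mathcal G$ consists of polynomials of degree less than $\nu$, then $G_n\le2$.*

(ii) *If $\mathcal G\subset\mathcal N$, then $G_n=O(1)$. Otherwise $G_n\to\infty$.*

(iii) *Suppose that $\mathcal G\subset W_2^{2\nu}$ and $\mathcal G\not\subset\mathcal N$. Let $s$ be the smallest boundary order of a member of $\mathcal G$. Then $G_n\asymp n^{1/(2s+2)}$.*

The lower bound in (iii) is attained at slightly smoothed members of the model. At these curves the constrained spline has risk $O(1/n)$, whereas both components have risk at least of order $n^{-(2s+1)/(2s+2)}$.

Rodriguez Póo (1999) closes by suggesting that the two components be estimated simultaneously. Let $\tilde m$ be obtained by minimizing (2) jointly over $u\in W$ and $\hat g\in\mathcal G$. Let $\tilde R_n^*$ be the infimum of its risk over $\lambda_1>0$ and $\lambda_2\ge0$.

THEOREM 5.3 (Simultaneous estimation). *Assume* A.1–A.3 *and $m\notin\mathcal G$. Then $\tilde R_n^*/S_n$ has the limit in* (10). *For large $n$, $\tilde R_n^*=S_n$ if $D<0$, and $\tilde R_n^*<S_n$ if $D>0$.*

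## 6. CONCLUSION

For a fixed Sobolev curve, a false parametric model affects an optimally tuned spline mainly through its bias. The sign of $D$ determines whether shrinkage helps, and the natural boundary conditions determine whether the help is of first order. For linear models, simultaneous estimation does not change these conclusions.

Some cases remain open. When $D=0$ and the model is false, the first-order gain is nil, but we have not determined whether the optimal $\lambda_2$ is exactly zero. We have not treated cross validation when $\rho=1$, or the largest gain for nonlinear models.

## APPENDIX A: PROOF OF THEOREM 3.1

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $w$, or $\lambda$, and $n$ is sufficiently large. We write $\alpha=1/(2\nu)$, $H=H_\lambda$, and $\|u\|_\lambda^2=\|u\|^2+\lambda J(u)$. Note that $r_n^{1+\alpha}=1/n$. Put

$$d=g-m,\quad d_n=g_n-m,\quad \eta=\hat g-g_n,\quad b=m-Hm,\quad \beta=b-wHd_n,\quad V(\lambda)=\frac{\sigma^2}{n}\operatorname{tr}H^2.$$

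Then $R_n(0,\lambda)=\|b\|_n^2+V$, and

$$\hat m_{w,\lambda}-m=-\beta+(1-w)H\epsilon+wH\eta.\tag{A.1}$$

In Appendixes A–C, the rate in Assumption A.4 is used only in the weaker form

$$E\|\eta\|_n^2=O(r_n).\tag{A.2}$$

On $\mathbb R^n$ the matrix $H$ is symmetric, and its eigenvectors do not depend on $\lambda$. Its eigenvalues are $1/(1+\lambda\kappa_{jn})$, where

$$\kappa_{jn}=\min_{E\subset W,\ \dim E=j}\ \max_{0\ne u\in E}\ J(u)/\|u\|_n^2.$$

The first $\nu$ of the $\kappa_{jn}$ vanish. In particular, $V$ and $\|Hz\|_n$ decrease in $\lambda$, while $\|(I-H)z\|_n$ increases.

We need two lemmas. The first is a version of standard facts (see Speckman, 1985), proved here under Assumption A.2.

LEMMA 1.

(a) *For $u\in W$ and $0<\lambda\le1$, $\big|\|u\|_n^2-\|u\|^2\big|\le C(r_n/\lambda)^\alpha\|u\|_\lambda^2$.*

(b) *$\kappa_{\nu+1,n}\ge1$ and $\operatorname{tr}H\le C(1+\lambda^{-\alpha})$.*

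(c) *For regular $\lambda$, $\operatorname{tr}H^q\sim c_q\lambda^{-\alpha}$ for $q=1,2$, with $c_1>c_2>0$. Hence $V=o(r_n)$. Conversely, $V(\lambda)=o(r_n)$ implies $\lambda/r_n\to\infty$.*

**Proof.** (a) Let $h=\lambda^\alpha$. Rescaling the Sobolev inequalities to intervals of length comparable to $h$ gives

$$h\|u'\|\le C\|u\|_\lambda,\qquad h^{j+1/2}\sup|u^{(j)}|\le C\|u\|_\lambda\quad(0\le j<\nu).\tag{A.3}$$

Now use $\|u\|_n^2-\|u\|^2=-2\int_0^1uu'(F_n-F)\,dx$ and $\sup|F_n-F|\le Cr_n^\alpha$.

(b) For $1\le l\le n$, cut $[0,1]$ into at most $2l$ intervals, each of length at most $1/l$ and containing at most $2n/l$ design points. Suppose that $u,\dots,u^{(\nu-1)}$ vanish at the left end of every interval. Taylor's formula then gives $\|u\|_n^2\le2l^{-2\nu}J(u)$. We have imposed at most $2l\nu$ linear conditions, so $\kappa_{jn}\ge l^{2\nu}/2$ for $j>2l\nu$. The same argument with one interval gives $\kappa_{\nu+1,n}\ge1$. Thus $\kappa_{jn}\ge cj^{2\nu}$ for $j>\nu$, and the trace bound follows.

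(c) Define $\kappa_j$ like $\kappa_{jn}$, with $\|\cdot\|$ in place of $\|\cdot\|_n$. Weyl's law states that $\kappa_j\sim c_0j^{2\nu}$, with $c_0=(\pi/\int f^\alpha)^{2\nu}$ (Birman and Solomjak, 1980). Part (a) with $\lambda=1/\kappa_j$, inserted in the minimax formula, gives $\kappa_{jn}/\kappa_j\to1$ whenever $j\to\infty$ and $jr_n^\alpha\to0$. Dominated convergence, using $\kappa_{jn}\ge cj^{2\nu}$, yields

$$\lambda^\alpha\operatorname{tr}H^q\to c_q=\int_0^\infty(1+c_0x^{2\nu})^{-q}dx.$$

In particular, $V\sim\sigma^2c_2r_n(r_n/\lambda)^\alpha$.

For the converse, suppose that $\lambda=O(r_n)$ along a subsequence. For every sufficiently slow $A_n\to\infty$ we then have $V(\lambda)\ge V(A_nr_n)\ge cA_n^{-\alpha}r_n$. This rules out $V(\lambda)=o(r_n)$. ■

LEMMA 2. *Let $u\in W$ and $0<\lambda\to0$.*

(a) *If $u_n\to u$ in $W$, then $Hu_n\to u$ in $W$.*

(b) *$\|u-Hu\|_n^2=o(\lambda)$, and $\liminf\|u-Hu\|_n/\lambda\ge\|Ku\|$.*

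(c) *If $\lambda$ is regular, then $\|u-Hu\|_n/\lambda\to\|Ku\|$.*

*Moreover, for all $u\in\mathcal N$ and all $0\le\lambda\le1$,*

$$\|u-Hu\|_n\le C(\lambda+r_n)\|Ku\|.\tag{A.4}$$

**Proof.** (a) By the definition of $H$, $\|u_n-Hu_n\|_n^2+\lambda J(Hu_n)\le\lambda J(u_n)$. Lemma 1(a), applied with $\lambda=1$, shows that $\|u_n-Hu_n\|\to0$. So $Hu_n\to u$ weakly in $W$. Because $\limsup J(Hu_n)\le J(u)$, the convergence is strong.

(b) Write $b_u=u-Hu$. By (4), $\langle b_u,v\rangle_n=\lambda J(Hu,v)$. Use (a), first with $v=b_u$ and then with an arbitrary fixed $v$.

(c) By (b) we may assume that $u\in\mathcal N$. Equation (4) can be written as

$$\langle b_u,v\rangle_n+\lambda J(b_u,v)=\lambda J(u,v).\tag{A.5}$$

Take $v=b_u$ and let $\delta=C(r_n/\lambda)^\alpha$. Lemma 1(a) gives

$$(1-\delta)\|b_u\|_\lambda^2\le\lambda\|Ku\|\,\|b_u\|_\lambda,\qquad \|b_u\|_n^2\le(1+\delta)\|b_u\|_\lambda^2.$$

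Together with (b), this proves (c). It also proves (A.4) for $Ar_n\le\lambda\le1$, with $A$ a large constant. Smaller $\lambda$ are covered by monotonicity. ■

To prove the theorem, write $\hat m_{w,\lambda}-m=e+wt$, where

$$e=H\epsilon-b,\qquad t=H(\hat g-y)=Hd_n+H(\eta-\epsilon).$$

By the two lemmas and (A.2),

$$E\|e\|_n^2=o(\lambda),\qquad E\|H(\eta-\epsilon)\|_n^2=O(r_n)=o(\lambda).$$

By (4) and Lemma 2(a),

$$\langle b,Hd_n\rangle_n=\lambda J(Hm,Hd_n)=\lambda\{D+o(1)\},\qquad\|Hd_n\|_n\to\|d\|.\tag{A.6}$$

These two relations require only $\lambda\to0$. The Cauchy–Schwarz inequality now gives $E\langle e,t\rangle_n=-\lambda\{D+o(1)\}$ and $E\|t\|_n^2\to\|d\|^2$. Expanding $E\|e+wt\|_n^2$ proves (9). ■

## APPENDIX B: PROOF OF THEOREM 3.2

We first locate the optimal penalty parameters.

LEMMA 3. *Suppose that $g=m$ or $\rho<1$. If $\|\beta\|_n\to0$ along a sequence $(w,\lambda)$, then $\lambda\to0$ and $w\|d\|\to0$.*

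**Proof.** Let $v_n=H(m+wd_n)=m-\beta$. The numbers $J(v_n)\le J(m+wd_n)$ are bounded, so $v_n\to m$ weakly in $W$, as in Lemma 2(a). Pass to a subsequence along which $w\to w_0$ and $\lambda\to\lambda_0\in[0,\infty]$.

If $\lambda_0=\infty$, then $J(v_n)\le\|m+wd_n\|_n^2/\lambda\to0$, which contradicts $J(m)>0$. Otherwise, taking limits in (4) gives

$$w_0\langle d,v\rangle=\lambda_0J(m,v)\qquad\text{for all }v\in W.$$

If $\lambda_0>0$, this says that $Km=(w_0/\lambda_0)d\ne0$. Then $g\ne m$ and $\rho=1$, which is excluded. Hence $\lambda_0=0$ and $w_0d=0$. ■

LEMMA 4. *We have $S_n=o(r_n)$, and any sequence $\lambda^\circ$ minimizing $R_n(0,\cdot)$ is regular. If $g\ne m$ and $\rho<1$, any sequence $(w^*,\lambda^*)$ minimizing $R_n$ has $w^*\to0$ and $\lambda^*$ regular.*

**Proof.** For each fixed $A$, Lemma 2(b) gives $\|b\|_n^2=o(r_n)$ at $\lambda=Ar_n$. The same therefore holds at $\lambda=A_nr_n$ if $A_n\to\infty$ slowly enough. This sequence is regular, so $V=o(r_n)$ as well, and $S_n=o(r_n)$.

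At $(w^*,\lambda^*)$, equations (A.1) and (A.2) and Minkowski's inequality give

$$\{\|\beta\|_n^2+(1-w^*)^2V\}^{1/2}\le S_n^{1/2}+Cw^*r_n^{1/2}.$$

Lemma 3 yields $w^*\to0$ and $\lambda^*\to0$. The same inequality then gives $V=o(r_n)$, so $\lambda^*$ is regular by Lemma 1(c). For $\lambda^\circ$, repeat the argument with $w=0$, applying Lemma 3 with $g_n=g=m$. ■

Suppose that $D<0$. Then $g\neq m$ and $\rho=0$, so $\lambda^*$ is regular for every choice of minimizers. By (9), for large $n$ we have $R_n(w,\lambda^*)>R_n(0,\lambda^*)$ for all $w>0$. Hence $w^*=0$.

Suppose that $D>0$. Take $\lambda=\lambda^\circ$ and $w=\lambda^\circ D/\|d\|^2$ in (9). This gives

$$R_n^*\le S_n-(\lambda^\circ)^2\{D^2/\|d\|^2+o(1)\}<S_n.\tag{B.1}$$

■

## APPENDIX C: PROOF OF THEOREM 3.3

For regular $\lambda$, minimize (9) over $w$ and apply Lemma 2(c). Because $\|Km\|>0$,

$$\min_wR_n(w,\lambda)=R_n(0,\lambda)-\lambda^2\left\{\frac{\max(D,0)^2}{\|d\|^2}+o(1)\right\}=\{1-\rho^2+o(1)\}\|b\|_n^2+V.\tag{C.1}$$

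If $\rho=0$, evaluation at $\lambda^*$ gives $R_n^*\sim R_n(0,\lambda^*)\ge S_n$. Since $R_n^*\le S_n$, (10) follows.

If $\rho>0$, then $m\in\mathcal N$ and $\|b\|_n^2\sim\lambda^2\|Km\|^2$. For $A>0$,

$$\min_\lambda\{A\lambda^2+\sigma^2c_2\lambda^{-\alpha}/n\}=C_0A^{1/(4\nu+1)}n^{-4\nu/(4\nu+1)},$$

where $C_0$ does not depend on $A$. The minimizer is of order $n^{-2\nu/(4\nu+1)}$ and so is regular. By Lemma 4, $S_n$ is asymptotic to this minimum with $A=\|Km\|^2$. When $\rho<1$, $R_n^*$ is asymptotic to it with $A=(1-\rho^2)\|Km\|^2$.

When $\rho=1$, take $\lambda=Mn^{-2\nu/(4\nu+1)}$ in (C.1). This gives $\limsup R_n^*/S_n\le CM^{-\alpha}$ for every $M$. Thus (10) holds in all cases.

For (11) and for Appendix F, we need a form of the boundary effect that also locates the bias in the spectrum. Let $u_j$ denote the coordinates of $u$ in a $\|\cdot\|_n$-orthonormal eigenbasis of $H$.

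LEMMA 5. *Let $u\in W_2^{2\nu}\setminus\mathcal N$ have boundary order $s$, and put $\gamma=(2s+1)\alpha\in(1,2)$. There is $A>1$ such that, for regular $\lambda$,*

$$\|u-Hu\|_n^2\asymp\lambda^\gamma,\qquad\sum_{j:\ 1/A\le\lambda\kappa_{jn}\le A}u_j^2\ge c\lambda^\gamma.$$

**Proof.** Let $h=\lambda^\alpha$. Integration by parts gives

$$J(u,v)=\sum_{j=s}^{2\nu-1}(-1)^{j-\nu}\big[u^{(j)}v^{(2\nu-1-j)}\big]_0^1+(-1)^\nu\int_0^1u^{(2\nu)}v.$$

By (A.3), $\lambda|J(u,v)|\le Ch^{s+1/2}\|v\|_\lambda$.

This bound is attained up to a constant. Say $u^{(s)}(0)\ne0$. Take $v(x)=\phi(x/h)$, where $\phi$ is smooth, equals $x^{2\nu-1-s}$ near zero, and vanishes on $[1,\infty)$. Then $\lambda|J(u,v)|\asymp h^{s+1}$ and $\|v\|_\lambda\asymp h^{1/2}$.

Put $T(\lambda)=\|u-Hu\|_n^2+\lambda J(u-Hu)$. By (A.5), $T(\lambda)^{1/2}$ is the norm of the functional $\lambda J(u,\cdot)$ with respect to $\{\|v\|_n^2+\lambda J(v)\}^{1/2}$. Lemma 1(a) therefore gives, eventually,

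$$c\lambda^\gamma\le T(\lambda)\le C\lambda^\gamma,$$

with constants that do not depend on the regular sequence.

By (4), $u-H_0u$ is $J$-orthogonal to the range of $H$. Hence

$$T(\lambda)=\sum_ju_j^2\,\psi(\lambda\kappa_{jn})+\lambda J(u-H_0u),\qquad\psi(x)=\frac{x^2}{1+x}.$$

We have $\psi(x)\le2A^{-2}\psi(Ax)$ for $x\le1/A$, and $\psi(x)\le2A\psi(x/A)$ for $x\ge A$. The last term and the terms with $\lambda\kappa_{jn}\notin[1/A,A]$ thus total at most

$$2A^{-2}T(A\lambda)+2A\,T(\lambda/A)\le2C(A^{\gamma-2}+A^{1-\gamma})\lambda^\gamma.$$

For large $A$ this is less than half the lower bound on $T(\lambda)$. On the remaining terms $\psi\le A$, which proves the second assertion. That assertion gives the lower bound on $\|u-Hu\|_n^2$, and $T(\lambda)$ gives the upper bound. ■

Under the conditions of (11), $\rho=0$ and $R_n(0,\lambda)\asymp\lambda^\gamma+\lambda^{-\alpha}/n$ for regular $\lambda$. The two terms balance at the regular sequence $n^{-\nu/(s+1)}$. Since $R_n(0,\lambda^*)\sim S_n=R_n(0,\lambda^\circ)$, both $\lambda^*$ and $\lambda^\circ$ have this order. By (B.1) and (C.1),

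$$c(\lambda^\circ)^2\le S_n-R_n^*\le R_n(0,\lambda^*)-R_n^*\le C(\lambda^*)^2.$$

This proves (11). ■

## APPENDIX D: PROOFS OF THEOREMS 4.1 AND 4.2

With $t=H(\hat g-y)$, the numerator of (12) is

$$\|(I-H)y\|_n^2-2w\Gamma+w^2\|t\|_n^2,\qquad\Gamma=\langle(I-H)y,t\rangle_n.\tag{D.1}$$

The denominator does not involve $w$. For given $\lambda$, every minimizing $w$ is therefore zero if $\Gamma<0$ and positive if $\Gamma>0$.

If $\hat g$ is a polynomial of degree less than $\nu$, then $(I-H)\hat g=0$. Hence $\Gamma=-\langle(I-H)y,Hy\rangle_n\le0$, and Theorem 4.1 follows from (D.1). ■

We turn to Theorem 4.2. Write $k=\operatorname{tr}H^2$ and $\tau=n^{-1}\operatorname{tr}H$. By Lemma 1(b), $\tau\le Cn^{-1/2}$ for $\lambda\ge1/n$. The sequence $n^{-\nu/(\nu+1)}$ is regular and $k\ge1$. So Lemma 1(c) and monotonicity give

$$k\ge c\min(\lambda^{-\alpha},n^{1/(2\nu+2)})\qquad(0<\lambda\le1).\tag{D.2}$$

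LEMMA 6. *There is $\xi_n=O_p(1)$ such that, for all $\lambda\in[1/n,1]$,*

$$|\langle\epsilon,H^q\epsilon\rangle_n-\sigma^2n^{-1}\operatorname{tr}H^q|\le\xi_nk^{3/4}/n\qquad(q=1,2),$$

$$|\langle\epsilon,v\rangle_n|\le\xi_nk^{1/4}n^{-1/2}\|v\|_n\qquad(v=b,\ Hb,\ Hd_n,\ H^2d_n).$$

**Proof.** Regard each expression inside the absolute values as a function $Z$ of $\log\lambda$. In this variable, the nonzero eigenvalues of $H$, $H^2$, $I-H$, and $H(I-H)$ have logarithmic derivatives bounded by 2. Thus $k$ and $\|v\|_n$ vary by a bounded factor on any unit interval. Also, $EZ^2+EZ'^2$ is at most $Ck/n^2$ in the first case, by the fourth moment condition, and at most $C\|v\|_n^2/n$ in the second.

On a unit interval, $\sup Z^2\le\int(2Z^2+Z'^2)$. Divide $|Z|$ by its stated bound without $\xi_n$. The squared supremum of this ratio over the interval has mean at most $Ck^{-1/2}$. By (D.2), these means have a bounded sum over the unit intervals covering $[-\log n,0]$. ■

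Below we apply the earlier lemmas to random sequences that converge in probability. This is justified by passing to almost surely convergent subsequences.

**Step 1: Consistency.** Let $L=\|\hat m_{w,\lambda}-m\|_n^2$. Then

$$(1-\tau)^2(GCV_n-\|\epsilon\|_n^2)=L-2\langle\epsilon,\hat m_{w,\lambda}-m\rangle_n+(2\tau-\tau^2)\|\epsilon\|_n^2.\tag{D.3}$$

Uniformly over the search range, $\|H\epsilon\|_n\le\|H_{1/n}\epsilon\|_n=o_p(1)$. Consequently,

$$\langle\epsilon,\hat m_{w,\lambda}-m\rangle_n=\langle H\epsilon,(1-w)y+w\hat g\rangle_n-\langle\epsilon,m\rangle_n=o_p(1).$$

With (A.1), this gives $GCV_n=\sigma^2+\|\beta\|_n^2+o_p(1)$ uniformly. Comparison with $(w,\lambda)=(0,r_n)$ shows that $\|\beta\|_n\to_p0$ at the minimizer. By Lemma 3, $\hat\lambda\to_p0$ and $\hat w\|d\|\to_p0$.

**Step 2: Expansion.** Let $U=\|b\|_n^2+w^2\|d_n\|_n^2+V$. Consider any random $(w,\lambda)$ in the search range with $\lambda\to_p0$. By (D.2), $nU\ge\sigma^2k\to_p\infty$.

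Substitute (A.1) into $L$ and (D.3). The terms covered by Lemma 6 are $O_p(n^{-1/4}U^{3/4})$. The terms involving $\eta$ are $O_p(n^{-1/2}U^{1/2})$. Also, $(2\tau-\tau^2)\|\epsilon\|_n^2=2\sigma^2\tau+O_p(1/n)$. All these errors are $o_p(U)$, so

$$L=\|\beta\|_n^2+(1-w)^2V+o_p(U),\qquad GCV_n-\|\epsilon\|_n^2=L+2w\sigma^2\tau+o_p(U).\tag{D.4}$$

By Assumption A.4, the first expansion also holds with $R_n(w,\lambda)$ in place of $L$.

**Step 3: A false model.** By (A.6) and Lemma 2(b), $\langle b,Hd_n\rangle_n\le\{\rho+o(1)\}\|b\|_n\|d\|$ as $\lambda\to0$. Hence

$$\|\beta\|_n^2\ge\{1-\rho-o(1)\}(\|b\|_n^2+w^2\|d\|^2).$$

It follows that $U\asymp R_n(w,\lambda)$ when $w$ and $\lambda$ tend to zero. Moreover, $w\tau=O(n^{-1/2}U^{1/2})=o(U)$.

By (D.4), both $L$ and $GCV_n-\|\epsilon\|_n^2$ then equal $R_n(w,\lambda)\{1+o_p(1)\}$. This applies at $(\hat w,\hat\lambda)$ by Step 1 and at $(w^*,\lambda^*)$ by Lemma 4. Comparing the two points gives $\hat L_n/R_n^*\to_p1$, and (10) gives the first claim of (i).

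In particular, $V(\hat\lambda)=o_p(r_n)$, so $\hat\lambda/r_n\to_p\infty$. At $\lambda=\hat\lambda$, equation (4) and Lemmas 1 and 6 give

$$\lambda J(H\epsilon)\le\langle\epsilon,H\epsilon\rangle_n=O_p(\tau)=o_p(\lambda),\qquad\lambda J(H\eta)\le\|\eta\|_n^2=o_p(\lambda).$$

By (4) and Lemma 2(a), $\Gamma/\lambda=J(Hy,H\hat g-Hy)\to_pD$. The remaining claims of (i) follow from (D.1).

**Step 4: A true model.** Now $\beta=b$ and $U=R_n(0,\lambda)$. Because $\sigma^2\tau\ge V$, we have $(1-w)^2V+2w\sigma^2\tau\ge V$. Comparing with $(0,\lambda^\circ)$ in (D.4) therefore gives $R_n(0,\hat\lambda)/S_n\to_p1$. Thus $\hat\lambda/r_n\to_p\infty$, and $\hat\lambda$ is interior to the search range with probability tending to one.

Work on the event that $\hat\lambda$ is interior and $\hat w>0$, and evaluate everything at the minimizer. Let $y_*=(1-w)y+w\hat g$. The residual is

$$\hat e=y-Hy_*=(I-H)y_*+w(y-\hat g).$$

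The first-order conditions in $w$ and $\log\lambda$ are

$$\langle\hat e,H(y-\hat g)\rangle_n\le0,\qquad\langle\hat e,H(I-H)y_*\rangle_n=\frac{\|\hat e\|_n^2\operatorname{tr}(H-H^2)}{n(1-\tau)}.$$

Adding $w$ times the first to the second gives $\|H\hat e\|_n^2\le\langle\hat e,H\hat e\rangle_n=O_p(k/n)$. Since $\hat e=b+\epsilon-(1-w)H\epsilon-wH\eta$, it follows that

$$\|Hb\|_n\le\|H\hat e\|_n+2\|H\epsilon\|_n+\|\eta\|_n=O_p(\sqrt{k/n}).$$

Lemma 6 now yields

$$\Gamma=\langle b+(I-H)\epsilon,H(\eta-\epsilon)\rangle_n=-\sigma^2n^{-1}\operatorname{tr}(H-H^2)+O_p(k^{3/4}/n).$$

By Lemma 1(c), $\operatorname{tr}(H-H^2)/k\to_pc_1/c_2-1>0$. So $\Gamma<0$ on our event, outside a set whose probability tends to zero. But $\Gamma<0$ forces $\hat w=0$. Hence $\Pr(\hat w>0)\to0$, and (D.4) gives $\hat L_n/S_n\to_p1$.

Finally, $R_n^*\le R_n(1,0)=O(1/n)$, whereas $nS_n\ge nV(\lambda^\circ)\to\infty$. ■

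## APPENDIX E: PROOF OF THEOREM 5.1

Write $m=u+z$, with $u\in\mathcal G$ and $z\in W$ orthogonal to $\mathcal G$ in $L_2(F)$. Then $D=-J(u,z)-J(z)$. Because $u$ can be multiplied by any real number, $D\le0$ for all $m$ if and only if $J(u,z)=0$ for all such $u$ and $z$.

This condition says that, for each $u\in\mathcal G$, the functional $J(u,\cdot)$ is represented in $L_2(F)$ by a member of $\mathcal G$. Equivalently, $\mathcal G\subset\mathcal N$ and $K\mathcal G\subset\mathcal G$. Since $K$ is symmetric, this holds exactly when $\mathcal G$ is spanned by eigenfunctions.

For $u\in W$ and $\mu>0$, let $u_\mu$ minimize $\|u-v\|^2+\mu J(v)$. Then

$$u_\mu\in\mathcal N,\qquad Ku_\mu=(u-u_\mu)/\mu,\qquad u_\mu\to u\text{ in }W\text{ as }\mu\to0.\tag{E.1}$$

The first two statements are the normal equation, and the third follows as in Lemma 2(a). So $\mathcal N$ is dense in $W$. Since $D$ is continuous in $m$, if $D>0$ for some curve then $D>0$ for some curve in $\mathcal N$. That curve has $\rho>0$.

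Finally, $\rho=1$ would give $Km=-cz$ with $c>0$. Then $J(m)=\langle Km,m\rangle=-c\|z\|^2<0$, which is impossible. ■

## APPENDIX F: PROOF OF THEOREM 5.2

Let $z=m-Pm$, so that $Q_n=\|z\|_n^2+p\sigma^2/n$. We have

$$\beta=(I-H)m+wHz=(I-H)Pm+\{I-(1-w)H\}z\tag{F.1}$$

and

$$R_n(w,\lambda)=\|\beta\|_n^2+\frac{\sigma^2}{n}\left[\operatorname{tr}(H^2P)+(1-w)^2\operatorname{tr}\{H^2(I-P)\}\right].$$

Both $H$ and $P$ preserve constants. Writing $R=R_n(w,\lambda)$, we therefore have

$$R\ge\|\beta\|_n^2+\max\{\sigma^2/n,\ (1-w)^2V\}.\tag{F.2}$$

On the ball in (13), $\|m\|_n\le C$ and $Pm$ lies in a fixed bounded subset of $\mathcal G$.

**Part (i).** Here $HP=P$, so $\beta=(1-w)(I-H)z+wz$. These two terms have a nonnegative inner product. The variance is $(1-w)^2V+(2w-w^2)p\sigma^2/n$. Hence

$$R\ge(1-w)^2R_n(0,\lambda)+w^2Q_n\ge\tfrac12\min(S_n,Q_n).$$

**Part (ii), boundedness.** Suppose that $\mathcal G\subset\mathcal N$. Let $\mathcal G_0$ be the set of polynomials of degree less than $\nu$ in $\mathcal G$. Subtracting a member of $\mathcal G_0$ from $m$ changes none of the risks. We may thus take $m$ orthogonal to $\mathcal G_0$ in $\langle\cdot,\cdot\rangle_n$, still with $\|m\|_n\le C$.

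The Gram matrices converge, so the nonzero principal angles between $\mathcal G$ and the polynomials of degree less than $\nu$ stay bounded away from zero. Consequently,

$$\|m-H_\infty m\|_n^2+\|z\|_n^2\ge c\|m\|_n^2.$$

Using (F.1), then $(I-H)^2\le I-H$, and finally $\kappa_{\nu+1,n}\ge1$, we obtain

$$\begin{aligned}\langle\beta,m\rangle_n&=\langle(I-H)m,m\rangle_n+w\|z\|_n^2-w\langle z,(I-H)m\rangle_n\\&\ge\tfrac12\langle(I-H)m,m\rangle_n+\tfrac12w\|z\|_n^2\\&\ge c\min(\lambda,w)\|m\|_n^2.\end{aligned}$$

Thus $\min(\lambda,w)\|m\|_n\le C\|\beta\|_n$.

If $w\le\lambda$, this gives $w\|z\|_n\le C\|\beta\|_n$. If $\lambda<w$, then (F.1), the inequality $I-(1-w)H\ge wI$, and (A.4) give

$$w\|z\|_n\le\|\beta\|_n+\|(I-H)Pm\|_n\le\|\beta\|_n+C(\lambda+r_n)\|m\|_n\le C(\|\beta\|_n+r_n).$$

Since $r_n^2\le1/n$, in both cases (F.1) and (F.2) imply

$$w^2\|z\|_n^2+\|(I-H)m\|_n^2\le CR.$$

By (F.2) again, $Q_n\le CR$ when $w\ge1/2$, and $S_n\le R_n(0,\lambda)\le CR$ when $w<1/2$. Hence $G_n=O(1)$.

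**Part (ii), divergence.** Take $u\in\mathcal G\setminus\mathcal N$ with $\|u\|^2+J(u)<1$, and let $m=u_\mu$ as in (E.1). For small $\mu$ this curve lies in the ball.

As $\mu\to0$, $J(m,v)\to J(u,v)$ for every $v$, so $\|Km\|\to\infty$. In contrast,

$$\|P_FKm\|=\sup\{J(m,v):v\in\mathcal G,\ \|v\|=1\}$$

stays bounded. Since $P_Fm-m=\mu(I-P_F)Km$, we find

$$\rho=\|(I-P_F)Km\|/\|Km\|\to1.$$

For each fixed small $\mu$, $Q_n$ has a positive limit while $S_n\to0$. By (10), $\liminf G_n\ge(1-\rho^2)^{-1/(4\nu+1)}$. Letting $\mu\to0$ shows that $G_n\to\infty$.

**Part (iii), upper bound.** Let $\gamma=(2s+1)\alpha$ and $\ell=n^{-\nu/(s+1)}$. This sequence is regular, and

$$V(\ell)\asymp\ell^\gamma=n^{1/(2s+2)}/n,\qquad\ell^2\le1/n.$$

Apply Lemma 5 or (A.4) to each member of a basis of $\mathcal G$. This gives $\|(I-H_\ell)Pm\|_n^2\le C\ell^\gamma$ uniformly on the ball.

By continuity, it suffices to consider $w>0$ and $0<\lambda<\infty$. Comparing eigenvalues shows that $\{I-(1-w)H\}H_{\lambda/w}=wH$. Hence

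$$\beta=\{I-(1-w)H\}v,\qquad v=m-H_{\lambda/w}Pm.$$

Choose $\lambda'=\ell$ if $w\ge1/2$, and $\lambda'=\min(\lambda,\ell)$ otherwise. In the first case, $\|v\|_n\le2\|\beta\|_n$. In the second, $0\le I-H_{\lambda'}\le I-(1-w)H$, and these matrices commute. In both cases, $\|(I-H_{\lambda'})v\|_n\le2\|\beta\|_n$. Therefore

$$\|(I-H_{\lambda'})m\|_n\le2\|\beta\|_n+\|(I-H_\ell)Pm\|_n.$$

By (F.2), $V(\lambda')\le V(\ell)+4R$ and $R\ge\sigma^2/n$. It follows that

$$S_n\le R_n(0,\lambda')\le C(R+\ell^\gamma)\le Cn^{1/(2s+2)}R.$$

**Part (iii), lower bound.** Take $u\in\mathcal G$ of boundary order $s$ with $\|u\|^2+J(u)<1$, and let $m=H_\ell u$. By Lemma 2(a), $m$ lies in the ball for large $n$. By (4),

$$\|P(u-m)\|_n=\ell\sup\{J(m,v):v\in\mathcal G,\ \|v\|_n=1\}=O(\ell).$$

At $(w,\lambda)=(1,\ell)$ we have $\beta=H_\ell P(u-m)$, and the variance is at most $p\sigma^2/n$. Thus $R_n^*=O(1/n)$.

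For the parametric fit, Lemma 5 and $\gamma<2$ give

$$Q_n\ge\|u-m\|_n^2-\|P(u-m)\|_n^2\ge c\ell^\gamma.$$

For the spline with $\lambda\le\ell$, the variance is at least $V(\ell)\ge c\ell^\gamma$. With $\lambda\ge\ell$, the squared bias is at least $\|(I-H_\ell)H_\ell u\|_n^2$, which is at least $c\ell^\gamma$ by the second assertion of Lemma 5. Hence $S_n\ge c\ell^\gamma$, and $G_n\ge cn\ell^\gamma=cn^{1/(2s+2)}$. ■

## APPENDIX G: PROOF OF THEOREM 5.3

The joint minimizer satisfies (3) with the target $\hat g=P\tilde m$. Taking $g_n=Pm$, we have $\|\eta\|_n\le\|\tilde m-m\|_n$. So (A.2) holds along any sequence of penalty parameters for which $\tilde m$ has risk $O(r_n)$. Along such a sequence, Theorems 3.1–3.3 apply to this target, because their proofs use only (A.2).

Setting $\lambda_2=0$ shows that $\tilde R_n^*\le S_n=o(r_n)$. Choose penalty parameters whose risk is at most $\tilde R_n^*+S_n/n$, and is less than $S_n$ whenever $\tilde R_n^*<S_n$. This risk is at least the value of $R_n^*$ for the resulting target. Hence

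$$\liminf\tilde R_n^*/S_n\ge(1-\rho^2)^{1/(4\nu+1)},$$

and $\tilde R_n^*=S_n$ for large $n$ if $D<0$. This settles the case $D\le0$.

Suppose that $D>0$. Let $\lambda$ be regular with $R_n(0,\lambda)=O(S_n)$, and put $w=\lambda D/\|d\|^2$. By Lemma 2(b), $w^2=O(S_n)$. From (A.1),

$$(1-w)\|\tilde m-m\|_n\le\|b\|_n+w\|d_n\|_n+\|H\epsilon\|_n.$$

So the risk of $\tilde m$ is $O(S_n)$, and (9) applies. It shows that this risk equals

$$R_n(0,\lambda)-\lambda^2\{D^2/\|d\|^2+o(1)\}.$$

Taking $\lambda=\lambda^\circ$ gives $\tilde R_n^*<S_n$, which also completes the proof when $\rho=0$. If $\rho>0$, then $\rho<1$ by Theorem 5.1. The value of $\lambda$ used in Appendix C for $A=(1-\rho^2)\|Km\|^2$ then gives the matching upper limit. ■
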